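# Hellinger modulus and the order of data augmentation in random-design regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the relaxation time of data augmentation up to a constant factor, uniformly in the sample size $n$ and the dimension $d\le n$. The latent variables are conditionally independent, and each depends on the parameter through one linear predictor. Their laws need not be differentiable or log-concave, and need not have a common support. The covariates are i.i.d., isotropic and sub-Gaussian with norm of order $\sqrt d$. The posterior has curvature $O(n)$ and Poincaré constant $O(1/n)$. Suppose that moving a predictor by $s$ changes the latent law by order $\omega(s)$ in squared Hellinger distance, where $\omega$ grows at least like a power. Then, with high probability, the relaxation time has order $\omega(s)/s^2$ at the solution of $\omega(s)=d/n$. Thus a singularity of order $\alpha$ costs $(n/d)^{2/\alpha-1}$ iterations. As an application, when $d\log n=o(n)$ and the data come from the Bayesian model, the stationary non-regular probit Gibbs sampler needs exactly order $n/d$ iterations.

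## 1 Introduction

One posterior distribution can be simulated by many Gibbs samplers, and their efficiencies can be far apart. This paper concerns the data augmentation (DA) procedure in regression.

Let $z_1,\dots,z_n\in\mathbf R^d$ be the covariates, $x$ the responses and $\pi(d\theta)=p(d\theta|x)$ the posterior distribution. Each observation has a latent variable $y_i$ in some measurable space. Given the data and $\theta$, these variables are independent and $y_i$ has law $Q_i(z_i^T\theta)$. Here $Q_i$ is a transition kernel from $\mathbf R$, which may depend on the data. One iteration is

$$\textbf{simulate } y_i\sim Q_i(z_i^T\theta)\ (i=1,\dots,n),\qquad \textbf{simulate } \theta\sim p(d\theta|x,y).\tag{1}$$

The probit model $x_i\sim\mathrm{Bernoulli}(\Phi(z_i^T\theta))$ has the two augmentations

$$y_i\sim N(0,1),\quad x_i=1_{\{y_i\le z_i^T\theta\}}\tag{2}$$

and, as in Albert and Chib [1],

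$$y_i\sim N(-z_i^T\theta,1),\quad x_i=1_{\{y_i\le0\}}.\tag{3}$$

For $d=1$ and $z_i=1$, Kamatani [12] showed that (2) is locally degenerate and has order of weak consistency $n$, while (3) has order $1$. He traced the difference to the non-regularity of the augmented model (2). This raises a general question. Which feature of an augmented model fixes the number of iterations, and how does the dimension enter?

We show that the Hellinger distance of a single latent variable is enough. Suppose that the squared distance between $Q_i(t)$ and $Q_i(t+s)$ has order $\omega(s)$, where $\omega$ grows at least like a power. We prove that the relaxation time satisfies

$$T\asymp\frac{\omega(s_*)}{s_*^2},\qquad\text{where }\ \omega(s_*)=\frac dn,\tag{4}$$

uniformly in $1\le d\le n$. This holds with high probability for the sub-Gaussian designs of Section 2, provided that the posterior is smooth and satisfies a Poincaré inequality at the scale $n^{-1/2}$. For a regular augmentation, $\omega(s_*)/s_*^2$ has the order of the missing Fisher information. Formula (4) says what replaces that information when it is infinite.

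The large sample approach of Kamatani [10, 11, 13] keeps $d$ fixed. In growing dimension, Qin and Hobert [22], Lee and Zhang [16] and Ascolani and Zanella [3] studied (3) and other specific augmentations. Ascolani et al. [2] treated strongly log-concave joint laws with smooth interactions. The procedure (2) is a product slice sampler. Roberts and Rosenthal [23] studied the geometric ergodicity of slice samplers, and Neal [19] argued that one slice variable per observation makes the chain slow.

The difficulty in (4) is the dimension. To couple the latent vectors at two parameter values at distance $r$, one needs $n\omega(r)\lesssim1$. At the scale $s_*$ we have $n\omega(s_*)=d$, so for large $d$ the two laws are almost singular. We avoid coupling. Instead we show that any augmentation is less informative than a censoring scheme which discloses a small multiple of $d$ linear predictors exactly, and is regular in the remaining directions.

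## 2 Key properties

We fix the data and let $\theta\sim\pi$, with mean $\bar\theta$ and covariance $\Sigma$. Write $\operatorname{mmse}(X|O)=\mathbb E\operatorname{Var}(X|O)$. The transition operator $P$ of (1) is self-adjoint and positive on $L^2(\pi)$, and

$$\mathcal E(f):=\langle f,(I-P)f\rangle=\operatorname{mmse}(f(\theta)|y)$$

(see Liu et al. [18]).

**Definition 1 (Relaxation time)**
The relaxation time $T$ is the smallest constant such that $\operatorname{Var}_\pi f\le T\mathcal E(f)$ for all $f\in L^2(\pi)$.

Thus $1/T$ is the spectral gap. For the stationary chain $\theta_0,\theta_1,\dots$, the average $I_m(f)=m^{-1}\sum_{j<m}f(\theta_j)$ has variance at most $2T\operatorname{Var}_\pi f/m$. Hence $T$ is an order of weak consistency in the sense of [12]. Degeneracy is measured by the one-step displacement

$$\Delta^2:=\mathbb E|\theta_1-\theta_0|^2=2\,\mathbb E\big|\theta-\mathbb E[\theta|y]\big|^2 .$$

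The covariates are i.i.d. copies of a vector $z$ such that, for a constant $K\ge2$ and all unit vectors $u$,

$$\mathbb Ezz^T=I,\qquad\mathbb E\exp\{(z^Tu)^2/K^2\}\le2,\qquad\mathbb P(|z|^2<d/K^2)\le K^2/d^2.\tag{5}$$

This covers independent standardized sub-Gaussian coordinates, with or without an intercept.

To allow some growth of the Hellinger distance in the predictor, we use the weights $a_i=1+|z_i^Tb|$. Here $b$ is a fixed vector and $A\ge2$ is a constant. We require that either $b=0$, or else $|b|\le A$ and $d\log n\le n$.

A *modulus* of index $\beta\in(0,2]$ is a function $\omega$ with $\omega(0)=0$ and $\omega=1$ on $[1,\infty)$, such that on $(0,1]$ the ratio $\omega(s)/s^\beta$ is non-decreasing and $\omega(s)/s^2$ is non-increasing. The equation $\omega(s_*)=d/n$ has a unique solution in $(0,1]$, and

$$(d/n)^{1/\beta}\le s_*\le(d/n)^{1/2}.\tag{6}$$

Put $h(Q,Q')^2=\int(\sqrt{dQ}-\sqrt{dQ'})^2$ and $h_i(t,t')=h(Q_i(t),Q_i(t'))$. We use the following conditions.

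1. $\pi\propto e^{-V}$ with $V\in C^2(\mathbf R^d)$ and $\|\nabla^2V\|\le An$. Moreover $\operatorname{Var}_\pi f\le(A/n)\,\mathbb E_\pi|\nabla f|^2$ for smooth $f$.
2. $h_i(t,t')^2\le Aa_i\,\omega(|t-t'|)$ for all $i,t,t'$.
3. $h_i(t,t')^2\ge\omega(|t-t'|)/A$ for all $i$, all $t'$ and all $|t|\le4K^2(|\bar\theta|+1)$.

Condition 1 concerns only the observed model, and it does not require log-concavity.

**Theorem 2**
Fix $K,A,\beta$ and $\delta\in(0,1)$. There are positive constants $\varepsilon,c,C$, depending only on these, with the following property. Let $n\ge d\ge1$, and let the design and $b$ be as above. On an event of probability at least $1-\delta$, determined by $z_1,\dots,z_n$, the following hold simultaneously for all $\pi$ satisfying Condition 1, all kernels $Q_i$ and all moduli $\omega$ of index $\beta$.

(i) If $s>0$ and $h_i(t,t')^2\le\varepsilon a_id/n$ for all $i$ and all $|t-t'|\le s$, then $T\le C\{1+d/(ns^2)\}$.

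(ii) Under Condition 2, $T\le C\omega(s_*)/s_*^2$.

(iii) Under Conditions 2 and 3, $T\ge c\,\omega(s_*)/s_*^2$ and $cs_*^2\le\Delta^2\le Cs_*^2$.

Part (i) uses the augmentation at one scale only. It does not even require continuity of $t\mapsto Q_i(t)$. Solving for $s_*$ in (ii) and (iii) gives the following.

**Corollary 3**
Assume Conditions 1–3. On the event of Theorem 2,

$$T\asymp\begin{cases}(n/d)^{2/\alpha-1}&\text{if }\omega(s)=s^\alpha\text{ on }(0,1],\ 0<\alpha\le2,\\ \log(en/d)&\text{if }\omega(s)=s^2\log(e/s)\text{ on }(0,1].\end{cases}$$

For any fixed modulus, $T$ stays bounded as $n/d\to\infty$ if and only if $\omega(s)=O(s^2)$.

These are the moduli of the classical non-regular families (see Ibragimov and Has'minskii [9]). For example, a location family of gamma laws with shape $\alpha<2$ has modulus $s^\alpha$, and shape $2$ gives $s^2\log(e/s)$.

For a unit vector $u$, integration by parts gives $\mathbb E[u^T(\theta-\bar\theta)\partial_uV]=1$ and $\mathbb E(\partial_uV)^2=\mathbb E\partial_u^2V$. So Condition 1 implies

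$$d/(An)\le\operatorname{tr}\Sigma\le Ad/n.\tag{7}$$

Under Conditions 1–3, Theorem 2 therefore gives $T\asymp\operatorname{tr}\Sigma/\Delta^2$. Kamatani [10, Section 4.3] proposed such a ratio as an estimate of the order of weak consistency. In our setting it is correct in every dimension.

Below, $c$ and $C$ may change from line to line and depend only on $K,A,\beta,\delta$. Matrix inequalities are in the positive semidefinite order.

## 3 Comparison with censoring

For a bounded function $g$, the Cauchy–Schwarz inequality gives

$$\Big|\int g\,dQ-\int g\,dQ'\Big|\le h(Q,Q')\big(\|g\|_{L^2(Q)}+\|g\|_{L^2(Q')}\big).\tag{8}$$

A kernel of small Hellinger diameter is less informative than an erasure channel, and this comparison extends to products. These facts follow from Ordentlich and Polyanskiy [20] and Polyanskiy and Wu [21]. Our kernels have large diameter. The next lemma extends the comparison to nested sets, with a constant that does not depend on their number.

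**Lemma 4**
Let $k\ge0$ and $\lambda_j=4^{j-k-1}$. Let $J\in\{-1,\dots,k\}$ satisfy $\mathbb P(J<j)=\lambda_j$ for $0\le j\le k+1$. Let $\emptyset=E_{-1}\subset E_0\subset\dots\subset E_k$ be Borel sets, and let $Q$ be a kernel with

$$h(Q(t),Q(t'))^2\le\lambda_j/100\qquad(t,t'\in E_j).$$

Let $(X,t)$ be independent of $J$, with $X$ bounded and $t\in E_k$. Given $(X,t)$, let $y\sim Q(t)$. Put $y^\circ=(J,t)$ if $t\notin E_J$, and $y^\circ=(J,*)$ otherwise. Then

$$\operatorname{mmse}(X|y)\ge\operatorname{mmse}(X|y^\circ).$$

**Proof** Fix a bounded function $g$ and $\eta>0$. Put

$$F(t)=\int g\,dQ(t),\qquad\sigma(t)^2=\eta+\int(g-F(t))^2dQ(t).$$

Apply (8) to $g-F(t)$. Since $h\le1/2$ on $E_k$, we obtain

$$|F(t)-F(t')|\le2h(Q(t),Q(t'))\,(\sigma(t)+\sigma(t'))\qquad(t,t'\in E_k).\tag{9}$$

Starting from the first non-empty set, choose $\tau_j\in E_j$ with $\sigma(\tau_j)\le2\inf_{E_j}\sigma$. Keep $\tau_{j+1}=\tau_j$ whenever this is allowed. Otherwise $\inf_{E_{j+1}}\sigma<\sigma(\tau_j)/2$, and we require in addition that $\sigma(\tau_{j+1})\le\sigma(\tau_j)/2$.

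Write $F_j=F(\tau_j)$, $F_{k+1}=F_k$ and $D_j=F_{j+1}-F_j$. If the point is kept, then $D_j=0$. If it changes, (9) gives $D_j^2/(3\lambda_j)\le0.12\,\sigma(\tau_j)^2$. Each change at least halves $\sigma$. Hence, for $t\in E_l$,

$$\sum_{j\ge l}\frac{D_j^2}{3\lambda_j}\le0.16\,\sigma(\tau_l)^2\le0.64\,\sigma(t)^2,\qquad\frac{(F(t)-F_l)^2}{\lambda_l}\le0.36\,\sigma(t)^2,\tag{10}$$

where the last bound is again (9).

Define $\gamma_j=F_j-(1-\lambda_{j+1})D_j/(3\lambda_j)$. For every real $r$,

$$3\lambda_j(r-\gamma_j)^2+(1-\lambda_{j+1})(r-F_{j+1})^2=(1-\lambda_j)(r-F_j)^2+\frac{(1-\lambda_j)(1-\lambda_{j+1})}{3\lambda_j}D_j^2 .$$

Sum this over $j\ge l$, and note that $\mathbb P(J=j)=3\lambda_j$. Use (10) and the inequality $(1-\lambda)(p+q)^2\le p^2+q^2/\lambda$. For $t\in E_l\setminus E_{l-1}$ we get

$$\sum_{j\ge l}\mathbb P(J=j)(r-\gamma_j)^2\le(r-F(t))^2+\sigma(t)^2=\int(r-g)^2dQ(t)+\eta .$$

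Take $r=\phi(t):=\mathbb E[X|t]$. Let $G=\phi(t)$ if $t\notin E_J$, and $G=\gamma_J$ otherwise. Then $G$ is a function of $y^\circ$, and

$$\mathbb E(\phi(t)-G)^2\le\mathbb E(\phi(t)-g(y))^2+\eta.$$

The residual $X-\phi(t)$ is orthogonal to the functions of $(t,J)$ and to those of $(t,y)$. Adding its second moment gives $\mathbb E(X-G)^2\le\mathbb E(X-g(y))^2+\eta$. Since $g$ and $\eta$ are arbitrary, the claim follows. ∎

We now define the set $S$ of disclosed predictors. Fix any design and numbers $p_1,\dots,p_n>0$. Fix a smooth even function $\chi:\mathbf R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $(-1,1)$.

If $p_i>1/1600$, put $k_i=J_i=-1$. Otherwise define $k_i\ge0$ by

$$400p_i\le4^{-k_i-1}<1600p_i,$$

and let $J_i$ be as in Lemma 4 with $k=k_i$. Let $\xi\sim N(0,I/d)$. All these variables are independent. Given them, put each $i$ into $S$ independently with probability

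$$\begin{cases}1&\text{if }J_i=-1,\\1-\chi(2^{-J_i}z_i^T\xi)^2&\text{if }0\le J_i<k_i,\\0&\text{if }J_i=k_i\ge0.\end{cases}$$

Let $l\ge0$ be the least integer with $2^{l-1}\ge|z_i^T\xi|$. Then $i\in S$ forces $J_i<l$, so

$$\min(1,400p_i)\le\mathbb P(i\in S|\xi)\le1600p_i\{1+16(z_i^T\xi)^2\}.\tag{11}$$

Let $\Pi$ be the orthogonal projection onto $\{u:z_i^Tu=0\text{ for }i\in S\}$. Put $\bar\Pi=\mathbb E\Pi$, with the design held fixed.

**Proposition 5**
Let the design be arbitrary. Assume Condition 1 and $\bar\Pi\ge I/2$. Assume also that $h_i(t,t')^2\le p_i$ whenever $|t-t'|\le s$. Then

$$T\le C\Big(1+\frac{d+\|\sum_ip_iz_iz_i^T\|}{ns^2}\Big),$$

where $C$ depends only on $A$.

The proof adds a Gaussian observation, as in the proximal sampler of Lee et al. [17]. It then uses an inequality of van Trees type (see Gill and Levit [8]). Kook and Vempala [14] used a related duality to bound spectral gaps of hit-and-run.

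**Proof** By density it suffices to consider $f\in C_c^\infty(\mathbf R^d)$.

*Step 1: removing the latent variables.* Write $t_i=z_i^T\theta$. Let $\zeta_1,\dots,\zeta_n$ be i.i.d. with density proportional to $\chi^2$. Take $(\theta,y)$, $(\xi,J,S)$ and $\zeta$ independent, and put

$$\tilde\theta=\theta+s\xi,\qquad\tilde t_i=t_i+2^{k_i}s\zeta_i,\qquad O=(\tilde\theta,\tilde t,J,S,(t_i)_{i\in S}).$$

We claim that

$$\mathcal E(f)\ge\operatorname{mmse}(f(\theta)|O).\tag{12}$$

First, $\mathcal E(f)\ge\operatorname{mmse}(f(\theta)|y,\tilde\theta,\tilde t)$. We replace the $y_i$ one at a time. If $k_i=-1$, we replace $y_i$ by $t_i$, which cannot increase the error. If $k_i\ge0$, put

$$E_{k_i}=\{t:|t-\tilde t_i|\le2^{k_i}s\},\qquad E_j=E_{k_i}\cap\{t:|t-z_i^T\tilde\theta|\le2^js\}\quad(0\le j<k_i).$$

Then $t_i\in E_{k_i}$. By the triangle inequality, $h_i^2\le4^{j+1}p_i\le\lambda_j/100$ on $E_j$. Given $\theta$ and all the other current observations, $y_i$ still has law $Q_i(t_i)$. So we may apply Lemma 4 conditionally on those observations, and replace $y_i$ by $y_i^\circ$.

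If $i\notin S$, then $t_i\in E_{J_i}$. Hence all the new observations are functions of $O$, and (12) follows.

*Step 2: moving in the undisclosed directions.* Consider a density proportional to $e^{-U}$ on a Euclidean space, and a smooth compactly supported vector field $v$ with Jacobian $Dv$. Put $\Gamma=\operatorname{div}v-\nabla U^Tv$. Integration by parts gives

$$\mathbb E\Gamma=0,\qquad\mathbb E[f\Gamma]=-\mathbb E[\nabla f^Tv],\qquad\mathbb E\Gamma^2=\mathbb E\big[\operatorname{tr}\{(Dv)^2\}+v^T\nabla^2U\,v\big].\tag{13}$$

Given $O$, the parameter lies on an affine space parallel to the range of $\Pi$. Its density there is proportional to

$$e^{-V(\theta)-d|\tilde\theta-\theta|^2/(2s^2)}\prod_{i\notin S}\chi\Big(\frac{\tilde t_i-z_i^T\theta}{2^{k_i}s}\Big)^2\prod_{i\notin S,\ J_i<k_i}\chi\Big(\frac{z_i^T(\tilde\theta-\theta)}{2^{J_i}s}\Big)^2 .$$

The identities (13) remain valid although this density can vanish. To see this, replace $\chi$ by $\chi+\eta$ and let $\eta\to0$. After multiplication by the density, every integrand is a polynomial in the values of $\chi,\chi',\chi''$, and $\chi'=0$ wherever $\chi=0$.

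Put $\kappa=-(\log\chi^2)''$. Along the affine space, the Hessian of the negative log-density is

$$\nabla^2V+\frac d{s^2}I+\frac1{s^2}\sum_{i\notin S}W_iz_iz_i^T,\qquad W_i=4^{-k_i}\kappa(\zeta_i)+1_{\{J_i<k_i\}}4^{-J_i}\kappa(2^{-J_i}z_i^T\xi).$$

We claim that

$$\mathbb E\big[|W_i|\,\big|\,\theta,\xi,S\big]\le Cp_i\quad\text{on }\{i\notin S\}.\tag{14}$$

The function $\chi^2\kappa=2\chi'^2-2\chi\chi''$ is bounded and vanishes unless $1/2\le|\cdot|\le1$. Hence $\mathbb E|\kappa(\zeta_i)|\le C$, which handles the first term of $W_i$.

For the second term, the rows are independent given $\xi$, and $\mathbb P(i\notin S|\xi)\ge\mathbb P(J_i=k_i)=3/4$ when $k_i\ge0$. The conditional expectation of its absolute value is therefore at most

$$\frac43\sum_{0\le j<k_i}3\cdot4^{j-k_i-1}\,4^{-j}\,(\chi^2|\kappa|)(2^{-j}z_i^T\xi).$$

At most two summands are non-zero. This proves (14).

Take $w\in C_c^\infty(\mathbf R^d)$, and apply (13) conditionally on $O$ with $v=\Pi\nabla w(\theta)$. By (14),

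$$\mathbb E\Gamma^2\le\mathbb E\|\nabla^2w\|_{HS}^2+M\,\mathbb E|\nabla w|^2,\qquad M=An+\frac{d+C\|\sum_ip_iz_iz_i^T\|}{s^2}.\tag{15}$$

Put $Lw=\operatorname{tr}(\bar\Pi\nabla^2w)-\nabla V^T\bar\Pi\nabla w$. Since $\Pi$ is independent of $\theta$,

$$\mathbb E[f\Gamma]=-\mathbb E[\nabla f^T\bar\Pi\nabla w]=\mathbb E[fLw].$$

Also $\mathbb E[\Gamma|O]=0$. The Cauchy–Schwarz inequality and (12) give

$$(\mathbb E[fLw])^2\le\mathcal E(f)\,\mathbb E\Gamma^2.\tag{16}$$

*Step 3: duality.* By the Poincaré inequality,

$$\tfrac12\mathbb E|\nabla w|^2\le-\mathbb E[wLw]\le\{(A/n)\mathbb E|\nabla w|^2\}^{1/2}\{\mathbb E(Lw)^2\}^{1/2}.$$

Hence $\mathbb E|\nabla w|^2\le(4A/n)\mathbb E(Lw)^2$. The last identity of (13), for $\pi$ and the field $\bar\Pi\nabla w$, gives

$$\tfrac14\mathbb E\|\nabla^2w\|_{HS}^2\le\mathbb E(Lw)^2+An\,\mathbb E|\nabla w|^2.$$

Substituting these two bounds into (15) and (16), we obtain

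$$(\mathbb E[fLw])^2\le C(1+M/n)\,\mathcal E(f)\,\mathbb E(Lw)^2.$$

It remains to recall why the functions $Lw$ are dense among the centered functions of $L^2(\pi)$. Let $g\in L^2(\pi)$ be orthogonal to all of them. Then $\rho=ge^{-V}$ solves $\operatorname{div}(\bar\Pi\nabla\rho)=-\operatorname{div}(\rho\bar\Pi\nabla V)$. The right side is in $H^{-1}_{loc}$, so $\rho$ and $g$ are in $H^1_{loc}$. Testing with $w=\phi^2g$, for a cutoff function $\phi$, gives $\mathbb E[\phi^2|\nabla g|^2]\le C\,\mathbb E[g^2|\nabla\phi|^2]$. Letting $\phi\uparrow1$ shows that $g$ is constant.

Taking the supremum over $w$ now gives $\operatorname{Var}_\pi f\le C(1+M/n)\mathcal E(f)$. ∎

## 4 The order for a random design

We use two standard facts (see Vershynin [24]).

First, let a $k\times l$ matrix $Z$ have independent rows $Z_i$ with $\mathbb E\exp\{(Z_iu)^2/\sigma^2\}\le e^\mu$ for all unit $u$. A $1/2$-net of the sphere with at most $5^l$ points and Jensen's inequality give

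$$\mathbb E\|Z\|^2\le4\sigma^2(k\mu+l\log5).\tag{17}$$

Second, consider the sets obtained from a bounded number of half-spaces of $\mathbf R^d$ by unions and intersections. By the Vapnik–Chervonenkis inequality, the largest deviation of an empirical measure of $n$ i.i.d. points over these sets has expectation at most $C\sqrt{d/n}$.

**Lemma 6**
There are $B$ and $\varepsilon\in(0,1)$, depending only on $K,A,\delta$, such that the following hold with probability at least $1-\delta$.

(a) $\sum_ia_i\le Bn$ and $\|\sum_ia_iz_iz_i^T\|\le Bn$.

(b) If $n\ge Bd$, then for all unit vectors $u,u'$, at least $n/(8K^4)$ indices satisfy $|z_i^Tu|\ge1/2$ and $|z_i^Tu'|\le4K^2$.

(c) $\bar\Pi\ge I/2$ for the choice $p_i=\varepsilon a_id/n$.

**Proof** (a) We have $\mathbb Ea_i\le C$, and (17) gives $\mathbb E\|\sum z_iz_i^T\|\le Cn$. Suppose $b\neq0$, and put $P_r=\mathbb P(|z^Tb|>r)\le2e^{-r^2/(KA)^2}$.

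The rows $z_i1_{\{|z_i^Tb|>r\}}$ satisfy the hypothesis of (17) with $\sigma^2=2K^2$ and $\mu=\sqrt{2P_r}$. We may also bound the norm by the trace. Together these give

$$\mathbb E\Big\|\sum_{i:|z_i^Tb|>r}z_iz_i^T\Big\|\le C\big\{n\sqrt{P_r}+d\min(1,n\sqrt{P_r})\big\}.$$

The integral over $r>0$ is at most $C(n+d\sqrt{\log2n})\le Cn$. By Markov's inequality, (a) fails with probability at most $\delta/3$ for large $B$.

(b) Since $\mathbb E(z^Tu)^4\le2K^4$, the Paley–Zygmund and Chebyshev inequalities give

$$\mathbb P(|z^Tu|\ge1/2,\ |z^Tu'|\le4K^2)\ge\frac9{32K^4}-\frac1{16K^4}=\frac7{32K^4}.\tag{18}$$

By the Vapnik–Chervonenkis inequality, (b) fails with probability at most $\delta/3$ for large $B$.

(c) Let $Z_S$ have rows $z_i^T$, $i\in S$, and let $N$ be the off-diagonal part of $Z_SZ_S^T$. Call $S$ *good* if

$$\|N\|\le d/(2K^2)\quad\text{and}\quad d/K^2\le|z_i|^2\le16K^2d\ \text{ for all }i\in S.$$

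We first estimate the probability of this event jointly over the design and $S$.

By (11), $\mathbb P(i\in S|z_1,\dots,z_n)\le Cp_i(1+|z_i|^2/d)$. So $\mathbb E|S|\le C\varepsilon d$, and $|S|>\sqrt\varepsilon\,d$ has probability at most $C\sqrt\varepsilon$. A net argument gives $\mathbb P(|z|^2>16K^2d)\le e^{-d}$. By (5) and the Cauchy–Schwarz inequality, some selected row violates the length condition with probability at most

$$C\varepsilon d\,(K^2/d^2+e^{-d})^{1/2}\le C\varepsilon.$$

Given $\xi$ and $S$, the selected rows are independent. By both sides of (11), their density with respect to the law of $z$ is at most $C(1+|z^Tb|)\{1+(z^T\xi)^2\}$. By the Cauchy–Schwarz inequality, they satisfy the hypothesis of (17) with $\sigma^2=2K^2$ and $\mu=C+\log(1+|\xi|^2)$.

For $R\subset S$, apply (17) to $Z_RZ_{S\setminus R}^T$ given $Z_{S\setminus R}$, and then to $Z_{S\setminus R}$. This gives

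$$\mathbb E\big[\|Z_RZ_{S\setminus R}^T\|^2\,\big|\,\xi,S\big]\le C|S|\mu(|S|\mu+d).$$

The matrix $N$ is four times the average of these blocks, padded with zeros, over all $R\subset S$. Since $\mathbb E\mu\le C$,

$$\mathbb E\big[\|N\|\,1_{\{|S|\le\sqrt\varepsilon d\}}\big]\le C\varepsilon^{1/4}d.$$

Altogether, $S$ fails to be good with probability at most $C\varepsilon^{1/4}$. For small $\varepsilon$, the conditional probability of failure given the design is thus at most $1/4$, outside an event of probability $\delta/3$.

Fix such a design satisfying (a), and a unit vector $u$. If $S$ is good, then $Z_SZ_S^T\ge dI/(2K^2)$, so $u^T(I-\Pi)u\le2K^2|Z_Su|^2/d$. Therefore

$$1-u^T\bar\Pi u\le\frac14+\frac Cd\sum_ip_i(z_i^Tu)^2\le\frac14+CB\varepsilon,$$

which is at most $1/2$ for small $\varepsilon$. ∎

For the lower bound on $T$ we estimate $\theta$ from $y$. We use the testing method of Le Cam [15] and Birgé [6], with the bounded statistic of Baraud and Birgé [5].

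**Proposition 7**
Assume Conditions 1–3 and parts (a) and (b) of Lemma 6. Then $\Delta^2\le Cs_*^2$.

**Proof** If $n/d$ is bounded by a constant, the claim follows from $\Delta^2\le2\operatorname{tr}\Sigma$, (6) and (7). So we may assume that $n/d$ is large.

Let $D$ be the closed unit ball around $\bar\theta$, and put $H(\theta,\theta')^2=\sum_ih_i(z_i^T\theta,z_i^T\theta')^2$. Note that $\omega(\lambda r)\le(1+\lambda^2)\omega(r)$. Condition 2 with (a), and Condition 3 with (b), give

$$cn\,\omega(|\theta-\theta'|)\le H(\theta,\theta')^2\le Cn\,\omega(|\theta-\theta'|)\qquad(\theta,\theta'\in D).\tag{19}$$

Let $\mathcal N$ be a maximal $s_*$-separated subset of $D$. Take distinct $\vartheta,\vartheta'\in\mathcal N$ and write $H=H(\vartheta,\vartheta')$. Let $q_i,q_i'$ be densities of $y_i$ under these two parameters, and put

$$\psi_i=\frac{\sqrt{q_i'}-\sqrt{q_i}}{\sqrt{q_i'}+\sqrt{q_i}}\in[-1,1],\qquad X=\sum_i\psi_i(y_i),$$

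with $0/0=0$. The means of $X$ under $\vartheta$ and $\vartheta'$ differ by $H^2$. Under either parameter, $\sum_i\mathbb E\psi_i^2\le H^2$. Say that the point whose mean is closer to $X$ *beats* the other, with ties broken by a fixed rule.

Suppose that the true value $\theta$ satisfies $H(\theta,\vartheta)\le H/10$. The triangle inequality gives $\sum_i\mathbb E_\theta\psi_i^2\le(1.1H)^2$. Then (8) gives $|\mathbb E_\theta X-\mathbb E_\vartheta X|\le0.21H^2$. By Bernstein's inequality,

$$\mathbb P_\theta(\vartheta'\text{ beats }\vartheta)\le e^{-cH^2}.\tag{20}$$

Let $R(\vartheta)$ be the largest distance from $\vartheta$ to a point that beats it, or zero if there is none. Let $\hat\theta$ minimize $R$ over $\mathcal N$. For $\theta\in D$, choose $\vartheta\in\mathcal N$ within distance $s_*$. If $\hat\theta\ne\vartheta$, one of them beats the other, so $|\hat\theta-\vartheta|\le R(\vartheta)$.

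For $s_*\le r\le2$ we have $n\omega(r)\ge(r/s_*)^\beta d/4$. By (19), the bound (20) therefore applies whenever $|\vartheta'-\vartheta|>2^{j_0}s_*$, for a large constant $j_0$. At most $2^{(j+2)d}$ points of $\mathcal N$ lie within $2^js_*$ of $\vartheta$. Increasing $j_0$ if necessary,

$$\mathbb E_\theta R(\vartheta)^2\le4^{j_0}s_*^2+s_*^2\sum_{j>j_0}4^j\,2^{(j+2)d}\exp(-c2^{j\beta}d)\le Cs_*^2.$$

Finally, the Poincaré inequality implies exponential concentration (see Bakry et al. [4, Section 4.4]):

$$\pi\big(|\theta-\bar\theta|>\sqrt{Ad/n}+r\big)\le Ce^{-cr\sqrt n}.$$

The event $\theta\notin D$ thus contributes at most $Ce^{-c\sqrt n}$ to $\mathbb E|\theta-\hat\theta|^2$. By (6) this is at most $Cs_*^2$. Hence $\Delta^2\le2\,\mathbb E|\theta-\hat\theta|^2\le Cs_*^2$. ∎

**Proof of Theorem 2** Take the event of Lemma 6. It does not depend on $\pi$, the kernels or $s$. Proposition 5 with $p_i=\varepsilon a_id/n$ gives (i).

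Under Condition 2, the hypothesis of (i) holds with $s=(\varepsilon/A)^{1/\beta}s_*$. Since $d/(ns_*^2)=\omega(s_*)/s_*^2\ge1$, this gives (ii).

Definition 1, applied to the coordinates of $\theta$, gives $T\Delta^2\ge2\operatorname{tr}\Sigma\ge2d/(An)$. With Proposition 7 this gives the lower bound on $T$. With (ii) it gives the lower bound on $\Delta^2$. ∎

Some condition on the design is needed beyond $\sum_iz_iz_i^T=nI$. Let $d=r+1$, and use each of the vectors $\sqrt r\,e_j\pm e_d$ ($j\le r$) exactly $n/(2r)$ times. Let $\pi=N(0,I/n)$, and let $y_i$ disclose $z_i^T\theta$ with probability $\varepsilon d/(2n)$ and nothing otherwise. The hypothesis of Theorem 2 (i) holds for every $s$. However, the last coordinate is determined as soon as both signs are disclosed for some $j$. Hence $T\ge e^{c\varepsilon^2r}$.

## 5 An application

We return to the probit model, in the subjective Bayes setting of [12]. The prior is $N(0,I/d)$, and the true value $\theta^*$ is drawn from it independently of the covariates. The covariates satisfy (5) with a fixed $K$. The case $d=1$, $z_i=1$ is the model of [12].

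**Proposition 8**
Let $n\to\infty$ with $d\log n=o(n)$. The DA procedure for (3) has $T=O_{\mathbb P}(1)$. The stationary DA procedure for (2) satisfies

$$\sup_{|f|\le1}\mathbb E\big[(I_m(f)-\pi(f))^2\,\big|\,\text{data}\big]=o_{\mathbb P}(1)\qquad\text{if }\ md/n\to\infty,\tag{21}$$

$$\max_{j\le m}\frac{\mathbb E[\,|\theta_j-\theta_0|^2\mid\text{data}]}{\operatorname{tr}\Sigma}=o_{\mathbb P}(1)\qquad\text{if }\ md/n\to0.\tag{22}$$

**Proof** We first check Condition 1; see Chak et al. [7] for a study of strong log-concavity in this model. Put $\epsilon_i=2x_i-1$ and $\ell=-(\log\Phi)''$. Then $0<\ell<1$, and $\ell\ge c$ on $(-\infty,0]$. We have

$$\nabla^2V(\theta)=dI+\sum_i\ell(\epsilon_iz_i^T\theta)z_iz_i^T,$$

so $\sup_\theta\|\nabla^2V\|=O_{\mathbb P}(n)$.

Given $\theta^*$ and $z_i$, each sign $\epsilon_i$ has probability at least $\Phi(-|z_i^T\theta^*|)$. By (18), for all $\theta$ and unit $u$,

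$$\mathbb P\big(\epsilon_iz_i^T\theta\le0,\ |z_i^Tu|\ge1/2\,\big|\,\theta^*\big)\ge c\,\Phi(-4K^2|\theta^*|).$$

Put $\eta=n^{-1}\inf_\theta\lambda_{\min}(\nabla^2V(\theta))$. The Vapnik–Chervonenkis inequality for the points $\epsilon_iz_i$ gives $1/\eta=O_{\mathbb P}(1)$. By the Bakry–Émery criterion [4], $\pi$ has Poincaré constant at most $1/(\eta n)$, and

$$\pi\big(|u^T(\theta-\bar\theta)|>r\big)\le2e^{-\eta nr^2/2}\qquad(|u|=1).\tag{23}$$

Thus Condition 1 holds with $A=O_{\mathbb P}(1)$.

For (3), the Fisher information of $Q_i(t)$ is the variance of a truncated normal law, which is at most $1$. So $h_i(t,t')\le|t-t'|/2$. Theorem 2 (ii), with $\omega(s)=\min(s^2,1)$ and $b=0$, gives $T=O_{\mathbb P}(1)$.

For (2), suppose that $x_i=1$; the other case is symmetric. Then $Q_i(t)$ is $N(0,1)$ conditioned on $(-\infty,t]$. For $t<t'$,

$$h_i(t,t')^2=2\Big(1-\sqrt{\Phi(t)/\Phi(t')}\Big)\le\{1+\max(0,-t)\}(t'-t).\tag{24}$$

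The coefficient is unbounded as $t\to-\infty$, so we modify the kernel there. Put $b=\theta^*$, $M=4K^2(|\bar\theta|+1)$ and

$$Q_i'(t)=Q_i(\max\{t,-M-a_i\}).$$

We have $M=O_{\mathbb P}(1)$, since $\mathbb E|\bar\theta|^2\le1$. By (24), the kernels $Q_i'$ satisfy Conditions 2 and 3 with $\omega(s)=\min(s,1)$ and $A=O_{\mathbb P}(1)$. Write $\mathcal E',T',\Delta'$ for the modified procedure. Theorem 2, applied conditionally on $\theta^*$, gives

$$T'=O_{\mathbb P}(n/d),\qquad\Delta'^2=O_{\mathbb P}(d^2/n^2).$$

One can simulate $Q_i'(t)$ from $Q_i(t)$ without knowing $t$: keep $y_i$ if $y_i>-M-a_i$, and otherwise redraw it from $Q_i(-M-a_i)$. Hence $\Delta\le\Delta'$. Since $I-P^j\le j(I-P)$, we have $\mathbb E[|\theta_j-\theta_0|^2\mid\text{data}]\le j\Delta^2$. Together with (7), this proves (22).

Let $G=\{\theta:\max_i|z_i^T(\theta-\bar\theta)|\le1/2\}$. We have $\max_i|z_i|^2=O_{\mathbb P}(d+\log n)$, so (23) gives $n\pi(G^c)=o_{\mathbb P}(1)$. Given the data, $\theta^*$ has law $\pi$, so $\theta^*\in G$ with probability tending to one. In that case $|z_i^T\theta|\le a_i$ for all $\theta\in G$, and the two augmentations agree on $G$. Using the same predictor in both, we get

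$$\mathcal E'(g)\le\mathcal E(g)+4\pi(G^c)$$

for every $g$ of oscillation at most $2$.

For $|f|\le1$, put $\bar f=f-\pi(f)$ and $g=m^{-1}\sum_{j<m}P^j\bar f$. Then $\mathcal E(g)=m^{-1}\langle g,(I-P^m)\bar f\rangle\le1/m$. By positivity of $P$,

$$\operatorname{Var}I_m(f)\le2\langle\bar f,g\rangle\le2\|g\|_{L^2(\pi)}\le2\big\{T'(1/m+4\pi(G^c))\big\}^{1/2}.$$

This proves (21). ∎

So the order $n$ found in [12] is the one-dimensional case of the order $n/d$. For (2) we have determined the order of weak consistency. We have not proved an upper bound on its $L^2$ relaxation time, because (24) is not uniform in the far tail. All our results count iterations and do not include the cost of the second step of (1).

Under the conditions of Theorem 2, two augmentations with the same Hellinger modulus need the same order of iterations, however different their latent variables are. The price of non-regularity depends on $n$ and $d$ only through the number of observations per parameter.

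## References

[1] J. H. Albert and S. Chib. Bayesian analysis of binary and polychotomous response data. *Journal of the American Statistical Association*, 88:669–679, 1993.

[2] F. Ascolani, H. Lavenant, and G. Zanella. Entropy contraction of the Gibbs sampler under log-concavity. *arXiv:2410.00858*, 2024.

[3] F. Ascolani and G. Zanella. Mixing times of data-augmentation Gibbs samplers for high-dimensional probit regression. *arXiv:2505.14343*, 2025.

[4] D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.

[5] Y. Baraud and L. Birgé. Rho-estimators revisited: general theory and applications. *The Annals of Statistics*, 46:3767–3804, 2018.

[6] L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 42:273–325, 2006.

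[7] M. Chak, Z. F. Rico, and G. Zanella. Strong log-concavity in probit regression. *arXiv:2605.31218*, 2026.

[8] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79, 1995.

[9] I. A. Ibragimov and R. Z. Has'minskii. *Statistical Estimation: Asymptotic Theory.* Springer, 1981.

[10] K. Kamatani. Weak consistency of Markov chain Monte Carlo methods. *arXiv:1103.5679*, 2011.

[11] K. Kamatani. Local degeneracy of Markov chain Monte Carlo methods. *arXiv:1108.2477*, 2011.

[12] K. Kamatani. Note on asymptotic properties of probit Gibbs sampler. *RIMS Kôkyûroku*, 1860:140–145, 2013.

[13] K. Kamatani. Local consistency of Markov chain Monte Carlo methods. *Annals of the Institute of Statistical Mathematics*, 66:63–74, 2014.

[14] Y. Kook and S. S. Vempala. Spectral gaps of hit-and-run and coordinate hit-and-run. *arXiv:2608.16878*, 2026.

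[15] L. Le Cam. Convergence of estimates under dimensionality restrictions. *The Annals of Statistics*, 1:38–53, 1973.

[16] H. Lee and K. Zhang. Fast mixing of data augmentation algorithms: Bayesian probit, logit, and lasso regression. *arXiv:2412.07999*, 2024.

[17] Y. T. Lee, R. Shen, and K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. In *Conference on Learning Theory*, 2021.

[18] J. S. Liu, W. H. Wong, and A. Kong. Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. *Biometrika*, 81:27–40, 1994.

[19] R. M. Neal. Slice sampling (with discussion). *The Annals of Statistics*, 31:705–767, 2003.

[20] O. Ordentlich and Y. Polyanskiy. Strong data processing constant is achieved by binary inputs. *IEEE Transactions on Information Theory*, 68:1480–1481, 2022.

[21] Y. Polyanskiy and Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*, pages 211–249. Springer, 2017.

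[22] Q. Qin and J. P. Hobert. Convergence complexity analysis of Albert and Chib's algorithm for Bayesian probit regression. *The Annals of Statistics*, 47:2320–2347, 2019.

[23] G. O. Roberts and J. S. Rosenthal. Convergence of slice sampler Markov chains. *Journal of the Royal Statistical Society, Series B*, 61:643–660, 1999.

[24] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.
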